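# Decoding a Weakly Coupled MDP from Its Subagents: The Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly coupled Q-learning trains a subagent for each subproblem and each Lagrange multiplier, and uses the results only to bound the optimal action value $Q^*$ from above. We ask how accurate the subagents must be before they determine $Q^*$ itself. For multi-action restless bandits with $S$ states per subproblem and randomly perturbed rewards, the answer is $S^{-2}$, up to logarithms. This accuracy suffices for every transition kernel, without indexability or mixing, and it is necessary in general. Negative multipliers are essential. With $L$ linking constraints, the best possible condition number for recovering the dynamics is $S^{1/2+3/(2L)}$, again up to logarithms. When the subagents share their samples, decoding has no first-order statistical cost: after $T$ rounds, the decoded $Q^*$ is within $\tilde O(T^{-3/4})$ of the model-based plug-in estimate.

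## 1 Introduction

A weakly coupled Markov decision process (WCMDP) is a collection of small MDPs that compete for shared resources. Pricing the resources separates the collection into subproblems, and this underlies most learning methods for the model. In the WCQL and WCDQN algorithms of El Shar and Jiang [1], *subagents* learn the subproblem action values $Q_i^\lambda$ for many multipliers $\lambda$. These values are summed and minimized over $\lambda$. The result is only an upper bound, so a main agent is trained on the exponentially large joint space to close the gap.

The minimization discards the way in which $Q_i^\lambda$ bends as $\lambda$ varies. Could approximate subagents close the gap by themselves, if they were combined differently?

One obstacle is that all subagents of a subproblem are trained on rewards $r-\lambda d$, which lie on a line when there is one constraint. Under a fixed policy their values lie on a line too. Any further information must come from changes of the optimal policy. Without indexability these changes have no monotone structure, and one might expect that reading them requires exponential precision. We show that quadratic precision is enough and cannot be improved.

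**Main contributions.**

1. For every multi-action restless bandit kernel, under random rewards, the condition number for recovering the dynamics from the subagents is $O(S^2\log S)$ (Theorem 1).
2. No such instance has condition number below order $S^2$. With $L$ constraints, the optimal exponent is $\frac12+\frac3{2L}$ (Theorem 2).
3. A linear programming decoder turns $\varepsilon$-accurate subagents into an $\tilde O(S^2\varepsilon)$-accurate $Q^*$. Errors of order $S^{-2}\log^2S$ can hide the optimal action, and so can exact knowledge of all nonnegative multipliers (Theorem 3).
4. For averaged Q-learning subagents with common samples, the condition number affects only a lower-order term (Theorem 4).

These results concern information and statistical error. Exact planning remains PSPACE-hard for restless bandits even when the model is known [2].

## 2 Related Literature

**Weakly coupled MDPs.** Lagrangian relaxation in this setting goes back to Whittle [3]; see [4] for general WCMDPs. Killian et al. [5] learn action values on a grid of multipliers to obtain a heuristic policy. The convergence of WCQL to $Q^*$ in [1] assumes infinitely many visits to every joint state-action pair. Wu et al. [6] give polynomial sample bounds for a model-based method under average reward. For *rested* bandits, Whittle [7] expresses the joint value exactly through single-arm retirement values, but that formula does not extend to restless arms.

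**Recovering dynamics from values.** Different models can share value functions [8]. Adamczyk [9] inverts the Bellman equation for deterministic dynamics. The closest work is by Letcher et al. [10], who identify a finite stochastic MDP from at least $S$ generic or spanning reward functions. Our decoder uses their principle of minimizing the Bellman residual over models.

Rewards on a line are neither generic nor spanning in their sense. Their general error bound also contains the norm of a pseudo-inverse of the value matrix, which they make explicit for indicator rewards under one common policy. We determine the order of the corresponding quantity for optimal values along a single line of rewards.

The idea that curvature in a price reveals probabilities is due to Breeden and Litzenberger [11]. Inverse stopping problems for one-dimensional diffusions, including their link with allocation indices, are studied in [12, 13].

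**Techniques.** We use the marginal consumption of an action, as in [14]. Exposing all rewards but one is a standard device in smoothed analysis [15, 16]. The exponent $\frac12+\frac3{2L}$ is known from the approximation of zonoids and of shallow ReLU networks [17–19]. Our Fourier estimate is in that tradition, and our lower bound reaches arbitrary MDPs by using a net of Dudley's type [20]. Averaged Q-learning is known to be efficient for its own action values [21]. Theorem 4 concerns a different, coupled MDP on which no agent was trained.

## 3 Preliminaries

All proofs are in Appendix A.

### 3.1 Weakly Coupled MDPs

We use the finite model of [1]. Subproblem $i\in\{1,\dots,N\}$ has state $s_i=(x_i,w)$, action $a_i$ and reward $r_i(s_i,a_i)\in[0,1]$. The components $x_i$ and the shared exogenous state $w$ move independently, with kernels $p_i(x_i'\mid x_i,a_i)$ and $q(w'\mid w)$. Rewards add. A joint action is feasible if
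$$\sum_{i=1}^N \boldsymbol d(s_i,a_i)\le \boldsymbol b(w)\in\mathbb R^L,$$
and every state has a feasible action.

The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $Q^*$ for the optimal action-value function of the constrained problem. Each subproblem has $S\ge2$ states and $A\ge2$ actions. The quantities $\gamma$, $\boldsymbol d$ and $\boldsymbol b$ are known.

### 3.2 Lagrangian Relaxation

We drop the index $i$ when discussing one subproblem. For a state-action pair $z=(s,a)$, let $P_z\in\mathbb R^S$ be the law of the next subproblem state. The subagent with multiplier $\lambda$ aims to learn the *table*
$$Q^\lambda(z)=r(z)-\lambda^\top\boldsymbol d(z)+\gamma P_z^\top V^\lambda,\qquad V^\lambda(s)=\max_aQ^\lambda(s,a).$$
The upper bound of [1] requires $\lambda\ge0$. The tables are defined, and can be learned in the same way, for every $\lambda\in\mathbb R^L$.

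## 4 Conditioning of the Subagents

### 4.1 Setup

For a multiplier set $\Lambda$ and a vector $\sigma\in\mathbb R^S$, define
$$\operatorname{osc}(\sigma)=\sup_{\lambda,\lambda'\in\Lambda}\sigma^\top(V^\lambda-V^{\lambda'}),\qquad
\kappa(\Lambda)=\sup_{\sigma\ne0,\ \sigma^\top\mathbf 1=0}\frac{\|\sigma\|_1}{\operatorname{osc}(\sigma)}.$$

The *condition number* $\kappa(\Lambda)$ measures how well a change in the dynamics can be hidden from the subagents. Suppose that $P_z$ has full support and $0<r(z)<1$. For small $t>0$ and a fixed $\lambda'\in\Lambda$, replace $P_z$ by $P_z+t\sigma$ and $r(z)$ by $r(z)-\gamma t\sigma^\top V^{\lambda'}$. The old tables have Bellman residual at most $t\operatorname{osc}(\sigma)$ in the new model. Thus the kernel moves by $t\|\sigma\|_1$, while the tables move by at most $Ht\operatorname{osc}(\sigma)$.

Our upper bound uses two assumptions. Neither restricts the kernel, which is fixed before the rewards are drawn.

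**Assumption 1** (Multi-action restless bandit). There is one constraint, the actions are $0,\dots,A-1$, and $d(s,a)=a$.

**Assumption 2** (Smoothed rewards). Within each subproblem, the rewards $r(z)\in[0,1]$ are independent and have densities bounded by $\phi$.

For example, each reward may be uniform on an adversarially chosen interval of length $1/\phi$. The rewards are drawn once and are then part of the instance.

### 4.2 Upper and Lower Bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Put*
$$h=\frac{\delta}{16\phi^2S^2A^4H^3},\qquad \Lambda=h\mathbb Z\cap[-H,H].$$
*For every transition kernel, with probability at least $1-\delta$,*
$$\kappa(\Lambda)\le\frac{64\,\phi^2A^3H^3}{\delta}\,S^2\log\frac Hh .$$

The proof rests on one observation. When a policy changes at a single state, its value moves in a direction that does not depend on the reward. The kinks of $\lambda\mapsto V^\lambda$ reveal these directions. By evaluating an artificial reward along the same sequence of policies, we can write any function of the state as a combination of kinks. Faint kinks need large coefficients, but they occur with proportionally small probability, and the two effects cancel.

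The next result needs neither assumption.

**Theorem 2.** *Fix $L$.*

*(i) Suppose that $\|\boldsymbol d(z)\|_2\le\bar d$ for all $z$, and that $\Lambda$ lies in the Euclidean ball of radius $R$ about the origin. There are $c,S_0>0$, depending only on $L,R,\bar d,\gamma$, such that every subproblem with $S\ge S_0$ satisfies*
$$\kappa(\Lambda)\ge c\,\frac{S^{1/2+3/(2L)}}{\sqrt{\log S}}.$$
*For $L=1$ we have $\kappa(\Lambda)\ge cS^2$. Under Assumption 1 this holds for every $\Lambda\subseteq\mathbb R$, with constants depending only on $A$ and $\gamma$.*

*(ii) Let $S=n^L$ and $A=2$, and take any kernel that does not depend on the action. There are rewards in $[0,1]$ and consumptions in $[0,1]^L$ for which*
$$\kappa\big([-L-1,L+1]^L\big)\le C_L\,S^{1/2+3/(2L)}.$$

For fixed $A,\gamma,\phi,\delta$, a smoothed restless bandit is therefore within a factor $O(\log S)$ of the best-conditioned instance of its size, whatever its kernel. More constraints can help, but no fixed number of them brings the exponent down to $1/2$.

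## 5 Weakly Coupled Decoding

### 5.1 Algorithm Description

The input is a finite set $\Lambda$ containing $0$, with estimates $\hat Q_i^\lambda$ and $\hat V_i^\lambda$ for $\lambda\in\Lambda$. They may come from tabular subagents or from a network. The decoder uses no transitions.

**Decoding the subproblems.** For each subproblem and pair $z$, let $(\hat r(z),\hat P_z)$ be any minimizer of
$$\max_{\lambda\in\Lambda}\big|\hat Q^\lambda(z)+\lambda^\top\boldsymbol d(z)-\rho-\gamma\mu^\top\hat V^\lambda\big| \tag{1}$$
over $\rho\in[0,1]$ and probability vectors $\mu$. This is a linear program with $S+2$ variables.

**Assembling the WCMDP.** Let $\hat p_i(\cdot\mid x,a)$ be the $x'$-marginal of $\hat P_{i,((x,w),a)}$, averaged over $w$. Let $\hat q(\cdot\mid w)$ be the $w'$-marginal, averaged over $(i,x,a)$. With the decoded rewards and the known constraints, these define a WCMDP. Its optimal action-value function is denoted $\hat Q^*$.

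### 5.2 Accuracy Analysis

From now on, $\kappa\ge1$ is a finite upper bound on the condition numbers of all subproblems.

**Theorem 3.**

*(i) Suppose that $\|\hat Q_i^\lambda-Q_i^\lambda\|_\infty\le\varepsilon$ for all $i$ and $\lambda\in\Lambda$, and set $\hat V_i^\lambda=\max_a\hat Q_i^\lambda(\cdot,a)$. Then*
$$\|\hat Q^*-Q^*\|_\infty\le32\,\kappa N^2H^2\varepsilon .$$

*(ii) For every large odd $S$, there is a random instance satisfying Assumptions 1 and 2, with $N=A=2$, $\gamma=1/2$ and $\phi=1000$, that has the following property. With probability tending to one as $S\to\infty$, there is a second instance with the same constraint such that:*

- *their tables differ by $O(S^{-2}\log^2S)$, uniformly over $\lambda\in\mathbb R$;*
- *their tables coincide for all $\lambda\ge0$;*
- *at some joint state, every feasible action has $V^*-Q^*\ge1/16$ in one of the two instances.*

Under Assumptions 1 and 2, apply Theorem 1 to each subproblem with $\delta/N$ in place of $\delta$. With probability at least $1-\delta$, part (i) gives
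$$\|\hat Q^*-Q^*\|_\infty=\tilde O\big(\phi^2N^3A^3H^5\delta^{-1}\cdot S^2\varepsilon\big).$$
This holds simultaneously for all $\varepsilon$-accurate inputs. In particular, it bounds the change in $Q^*$ between the true instance and any instance whose tables are $\varepsilon$-close, because that instance minimizes (1) for its own tables. Part (ii) is the converse, and the two parts place the threshold at $S^{-2}$.

### 5.3 Convergence Analysis

Theorem 3 allows adversarial errors. The errors of trained subagents are strongly correlated, because all multipliers share the same experience, as in [1].

We analyze synchronous sampling. In round $t$, every pair $z$ of every subproblem receives a draw $s_t'(z)\sim P_z$, independent of earlier rounds. Starting from zero, all subagents perform the Q-learning update
$$Q_{t+1}^\lambda(z)=(1-\beta)Q_t^\lambda(z)+\beta\big[r(z)-\lambda^\top\boldsymbol d(z)+\gamma V_t^\lambda(s_t'(z))\big], \tag{2}$$
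where $V_t^\lambda=\max_aQ_t^\lambda(\cdot,a)$. For $T\ge2$, set $\beta=T^{-1/2}$ and $T_0=\lceil H\sqrt T\log T\rceil$.

The decoder receives the averages of $Q_t^\lambda$ and $V_t^\lambda$ over $T_0\le t<T_0+T$. For comparison, let $\tilde Q^*$ be the plug-in estimate, assembled from the true rewards and the empirical transition frequencies $\tilde P_z$ of the same rounds.

**Theorem 4.** *For $\delta\in(0,1)$, let*
$$U=H\max_{i,z,\lambda\in\Lambda}|r_i(z)-\lambda^\top\boldsymbol d(z)|,\qquad \iota=\log\frac{5N|\Lambda|SA(T_0+T)}{\delta}.$$
*If $T\ge(16\kappa HU)^4\iota^2$, then with probability at least $1-\delta$,*
$$\|\hat Q^*-\tilde Q^*\|_\infty\le448\,\kappa N^2H^3U\iota\sqrt S\;T^{-3/4}.$$

Hence $\sqrt T(\hat Q^*-\tilde Q^*)\to0$ in probability. The subagents never count a transition or update a joint state, yet they reproduce the model-based estimate of the coupled problem to first order.

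## 6 Conclusion

Lagrangian subagents contain much more than the bound they are trained to supply. For smoothed multi-action restless bandits, they determine the exact optimal action value stably once negative multipliers are included and their error is below about $S^{-2}$. The exponent is sharp, and with shared samples its cost disappears from the leading statistical error.

## References

[1] I. El Shar and D. Jiang. Weakly coupled deep Q-networks. *NeurIPS*, 2023.

[2] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.

[3] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[4] D. Adelman and A. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.*, 2008.

[5] J. Killian, A. Biswas, S. Shah and M. Tambe. Q-learning Lagrange policies for multi-action restless bandits. *KDD*, 2021.

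[6] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.

[7] P. Whittle. Multi-armed bandits and the Gittins index. *J. R. Stat. Soc. B*, 1980.

[8] C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[9] J. Adamczyk. Inferring transition dynamics from value functions. arXiv:2501.09081.

[10] A. Letcher, M. Fellows, A. Goldie, J. Richens, J. Foerster and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

[11] D. Breeden and R. Litzenberger. Prices of state-contingent claims implicit in option prices. *J. Business*, 1978.

[12] D. Hobson and M. Klimmek. Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. arXiv:1005.0160.

[13] M. Klimmek. Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. arXiv:1302.2769.

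[14] J. Niño-Mora. Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.*, 2001.

[15] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[16] B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.

[17] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[18] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.

[19] J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.*, 2024.

[20] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[21] X. Li, W. Yang, J. Liang, Z. Zhang and M. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*, 2023.

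[22] M. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Policies are stationary and deterministic, and "optimal" means optimal from every state. For a policy $\pi$ and a reward function $g$, define the value and the advantage
$$W_\pi^g=(I-\gamma P_\pi)^{-1}g_\pi,\qquad \Delta_\pi^g(s,a)=g(s,a)+\gamma P_{s,a}^\top W_\pi^g-W_\pi^g(s).$$
If $g$ takes values in an interval of length $c$, then $|\Delta_\pi^g|\le cH$. If $\pi'$ differs from $\pi$ only by using $a$ at $s$, then subtracting the two evaluation equations gives
$$W_{\pi'}^g-W_\pi^g=\Delta_\pi^g(s,a)\,(I-\gamma P_{\pi'})^{-1}\mathbf e_s. \tag{3}$$
At multiplier $\lambda$, the advantage of a pair $z$ is
$$\Delta_\pi^r(z)-\lambda\Delta_\pi^d(z). \tag{4}$$

For a policy that always uses the same action, $W_\pi^d$ is constant, so $\Delta_\pi^d(s,a)=a-\pi(s)$. Since $|\Delta^r_\pi|\le H$, we obtain:

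$(\ast)$ The unique optimal policy is $\pi\equiv A-1$ for $\lambda<-H$, and $\pi\equiv0$ for $\lambda>H$.

A *restriction* is an MDP obtained from the subproblem by deleting some pairs, possibly none, while leaving every state an action. A *breakpoint* is a multiplier at which some state has more than one optimal action.

**Lemma A.1.** *Almost surely, every restriction has finitely many breakpoints, with a unique optimal policy on each complementary interval. The policies on the two sides of a breakpoint differ at exactly one state. If $\pi$ is either of them and $z$ is the pair used only by the other, then (4) is nonconstant and vanishes at the breakpoint.*

*Proof.* Fix $\pi$ and condition on the rewards it uses. For each unused $z$, the variable $\Delta_\pi^r(z)$ equals $r(z)$ plus a constant. Hence, almost surely, none of the functions (4) with $z$ unused vanishes identically, and no two share a root. This holds for all of the finitely many policies at once.

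When $\pi$ is optimal, (4) equals $Q^\lambda(s,a)-V^\lambda(s)$. So there are finitely many breakpoints, and each has exactly two optimal policies, which differ at one state. By continuity, the optimal policy is constant between breakpoints and remains optimal at the endpoints. For the policy on one side of a breakpoint, the advantage of the tied pair is negative on that side and zero at the breakpoint. It is therefore positive on the other side, where the other policy must take over. ∎

**Step 1: expanding a function in kinks.** Let $\lambda_1<\dots<\lambda_B$ be the breakpoints of the subproblem. By $(\ast)$ they lie in $\mathcal I=[-H,H]$. Let $\pi_0,\dots,\pi_B$ be the successive optimal policies. Put $D_k=W_{\pi_k}^d$, and let $\ell_k=\lambda_{k+1}-\lambda_k$ for $1\le k<B$.

Let $z_k^\pm$ be the pair used by $\pi_{k\pm1}$ but not by $\pi_k$. Its marginal consumption has size
$$m_k^\pm=|\Delta_{\pi_k}^d(z_k^\pm)|\in(0,AH].$$

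**Lemma A.2.** *If every $\ell_k\ge4h$, then*
$$\kappa(\Lambda)\le8H\sum_{k=1}^{B-1}\frac1{\ell_k}\Big(\frac1{m_k^-}+\frac1{m_k^+}\Big).$$

*Proof.* Let $\sigma^\top\mathbf 1=0$ and $f(s)=\mathbb 1\{\sigma_s>0\}$, so that $\sigma^\top f=\|\sigma\|_1/2$. Define the artificial reward
$$g(s,a)=\mathbb 1\{a=0\}\big(f(s)-\gamma P_{s,0}^\top f\big)\in[-1,1].$$
By $(\ast)$, $W_{\pi_0}^g=0$ and $W_{\pi_B}^g=f$. Applying (3) to both $g$ and $d$ gives $D_k\ne D_{k-1}$ and
$$W_{\pi_k}^g-W_{\pi_{k-1}}^g=c_k(D_k-D_{k-1}),\qquad
c_k=\frac{\Delta^g_{\pi_{k-1}}(z_{k-1}^+)}{\Delta^d_{\pi_{k-1}}(z_{k-1}^+)}=\frac{\Delta^g_{\pi_k}(z_k^-)}{\Delta^d_{\pi_k}(z_k^-)}.$$
The second expression comes from exchanging the two policies in (3). Thus $|c_k|\le2H/m_k^-$ and $|c_{k+1}|\le2H/m_k^+$.

Summing over $k$ gives $f=\sum_{k=1}^Bc_k(D_k-D_{k-1})$. The vectors $D_0$ and $D_B$ are constant, so
$$\tfrac12\|\sigma\|_1=\sum_{k=1}^{B-1}(c_k-c_{k+1})\,\sigma^\top D_k .$$
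On $[\lambda_k,\lambda_{k+1}]$, the function $V^\lambda$ is affine with slope $-D_k$. This interval contains two grid points at distance at least $\ell_k/2$. Hence $|\sigma^\top D_k|\le2\operatorname{osc}(\sigma)/\ell_k$, and the lemma follows. ∎

**Step 2: counting kinks.** In a restriction $\mathcal M$, say that $z$ *enters at* a breakpoint $b$ if it is used just to the right of $b$ but not by the optimal policy $\pi$ just to the left. In that case put $m(b)=|\Delta_\pi^d(z)|$.

**Lemma A.3.** *Let $\psi(\lambda)\ge0$ be a measurable function of $\lambda$ and of the rewards other than $r(z)$. Then*
$$\mathbb E\sum_{b\in\mathcal I:\ z\text{ enters at }b}\frac{\psi(b)}{m(b)}\le\phi\,\mathbb E\int_{\mathcal I}\psi(\lambda)\,d\lambda .$$

*Proof.* We may assume that $z$ belongs to $\mathcal M$ and that its state has another action. Condition on all rewards except $r(z)$. This fixes the restriction $\mathcal M-z$. Its breakpoints divide the line into left-open, right-closed intervals $J$, each with a policy $\pi_J$ that is uniquely optimal in the interior.

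Suppose that $z$ enters at $b\in J$. The optimal policy of $\mathcal M$ just to the left of $b$ avoids $z$, so it equals $\pi_J$. Consequently $m(b)=m_J:=|\Delta_{\pi_J}^d(z)|>0$, and
$$b=\Delta_{\pi_J}^r(z)\big/\Delta_{\pi_J}^d(z).$$
The numerator is $r(z)$ plus a constant, so this ratio has conditional density at most $\phi m_J$. The expected contribution of $J$ is therefore at most $\phi\int_{J\cap\mathcal I}\psi$. Summing over $J$ proves the lemma. ∎

Take $\psi=1$, use $m(b)\le AH$, and sum over $z$. This shows that every restriction has at most $\bar B=2\phi SA^2H^2$ breakpoints in $\mathcal I$ in expectation.

**Step 3: spacing of kinks.** Put $\Gamma=\phi SA\bar B=2\phi^2S^2A^3H^2$. We claim that for every measurable $\chi\ge0$ and either sign,
$$\mathbb E\sum_{k=1}^{B-1}\frac{\chi(\ell_k)}{m_k^\pm}\le\Gamma\int_0^{2H}\chi(\ell)\,d\ell. \tag{5}$$

First, $z_k^+\ne z_k^-$, since a nonconstant affine function cannot vanish at both $\lambda_k$ and $\lambda_{k+1}$. Thus $\pi_{k-1}$ and $\pi_k$ both avoid $z_k^+$, so $\lambda_k$ remains a breakpoint after $z_k^+$ is deleted.

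For a pair $z$, let $\mathcal B_z$ be the set of breakpoints in $\mathcal I$ after deleting $z$, and put
$$\psi_z(\lambda)=\sum_{b\in\mathcal B_z,\ b<\lambda}\chi(\lambda-b).$$
This function does not depend on $r(z)$. Whenever $z=z_k^+$, we have $\chi(\ell_k)\le\psi_z(\lambda_{k+1})$ and $m(\lambda_{k+1})=m_k^+$. Also $\mathbb E\int_{\mathcal I}\psi_z\le\bar B\int_0^{2H}\chi$. Summing Lemma A.3 over $z$ proves (5) for the plus sign. Reversing the direction of $\lambda$ proves it for the minus sign.

**Step 4: conclusion.** With $\chi(\ell)=\mathbb 1\{\ell<4h\}$ and $m_k^+\le AH$, inequality (5) gives
$$\mathbb P(\text{some }\ell_k<4h)\le4hAH\Gamma=\delta/2.$$
Next take $\chi(\ell)=\mathbb 1\{\ell\ge4h\}/\ell$. By (5) and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\chi(\ell_k)\Big(\frac1{m_k^-}+\frac1{m_k^+}\Big)\le\frac{4\Gamma}{\delta}\log\frac Hh.$$
When this holds and every $\ell_k\ge4h$, Lemma A.2 gives the theorem. ∎

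### A.2 Proof of Theorem 2

**Part (i).** Enlarging $\Lambda$ can only decrease $\kappa(\Lambda)$, so take $\Lambda$ to be the whole ball. We may assume $\kappa(\Lambda)<\infty$. Constants depend only on $L,R,\bar d,\gamma$.

For each $\lambda$ fix an optimal policy, and let $D^\lambda(s)\in\mathbb R^L$ be its expected discounted consumption from $s$. Then $\|D^\lambda(s)\|_2\le M:=\bar dH$, and $-D^\lambda(s)$ is a subgradient of the convex function $\lambda\mapsto V^\lambda(s)$.

Let $\bar D^\lambda$ be the average of $D^\lambda(s)$ over states, and put $\Phi(\lambda)=\lambda-\bar D^\lambda$. The set $\Phi(\Lambda)$ is bounded. For $h\in(0,1]$, it therefore has an $h$-net $\Phi(\lambda_1),\dots,\Phi(\lambda_J)$ with $J\le(C/h)^L$.

Given $\lambda$, choose $j$ with $\|\Phi(\lambda)-\Phi(\lambda_j)\|_2\le h$. Put $x=\lambda-\lambda_j$, $y=\bar D^{\lambda_j}-\bar D^\lambda$, and
$$e^\lambda(s)=V^\lambda(s)-V^{\lambda_j}(s)+x^\top D^{\lambda_j}(s).$$
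The subgradient inequalities at $\lambda_j$ and $\lambda$ give
$$0\le e^\lambda(s)\le x^\top\big(D^{\lambda_j}(s)-D^\lambda(s)\big).$$
In particular $x^\top y\ge0$. Since $\|x+y\|_2\le h$, we get $\|x\|_2\le h$ and $x^\top y\le h^2/4$. Hence
$$\|e^\lambda\|_\infty\le2Mh,\qquad\|e^\lambda\|_1\le Sh^2/4,\qquad\|e^\lambda\|_2^2\le MSh^3/2. \tag{6}$$

For large $S$, choose $h=C_1S^{-1/L}\le1$ so that $1+(L+1)J\le S/2$. Let $\mathcal E\subset\mathbb R^S$ be the orthogonal complement of $\mathbf 1$, all the $V^{\lambda_j}$, and all $L$ components of each $D^{\lambda_j}$. Then $\dim\mathcal E\ge S/2$, and $\sigma^\top V^\lambda=\sigma^\top e^\lambda$ for every $\sigma\in\mathcal E$.

Let $\sigma$ be a standard Gaussian vector in $\mathcal E$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Since $0\le\Pi_{ss}\le1$,
$$S\ge\mathbb E\|\sigma\|_1=\sqrt{2/\pi}\sum_s\sqrt{\Pi_{ss}}\ge\sqrt{2/\pi}\;S/2.$$
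Take an $S^{-2}$-net of $\Lambda$ with at most $(CS^2)^L$ points. Apply the Gaussian maximal inequality and (6) on this net, and use that each $V^\lambda(s)$ is $M$-Lipschitz in $\lambda$. We obtain
$$\mathbb E\operatorname{osc}(\sigma)\le C\sqrt{Sh^3\log S}+2M/S\le C'S^{1/2-3/(2L)}\sqrt{\log S}.$$
Taking expectations in $\|\sigma\|_1\le\kappa(\Lambda)\operatorname{osc}(\sigma)$ proves the first bound.

For $L=1$, take instead a vertex $\sigma$ of $\mathcal E\cap[-1,1]^S$. At least $\dim\mathcal E$ of its coordinates equal $\pm1$, so $\|\sigma\|_1\ge S/2$. By (6), $\operatorname{osc}(\sigma)\le Sh^2/2$. Thus $\kappa(\Lambda)\ge h^{-2}=S^2/C_1^2$.

Under Assumption 1, $(\ast)$ shows that $\sigma^\top V^\lambda$ is constant on $(-\infty,-H]$ and on $[H,\infty)$ whenever $\sigma^\top\mathbf 1=0$. Hence $\kappa(\mathbb R)=\kappa([-H,H])$, which proves the last claim.

**Part (ii).** Label the states by $(\rho,u)\in\{1/n,2/n,\dots,1\}^L$, where $\rho$ is the first coordinate. Action $0$ has zero reward and consumption. Action $1$ has reward $\rho$ and consumption $(1,u)$.

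Let $P$ be the common transition matrix, and write $\lambda=(t,x)$ with $t\in\mathbb R$. Given $\sigma$, put $\tau^\top=\sigma^\top(I-\gamma P)^{-1}$. Then $\|\sigma\|_1\le2\|\tau\|_1$, and
$$F(t,x):=\sigma^\top V^\lambda=\sum_{\rho,u}\tau_{\rho,u}\,(\rho-t-u^\top x)_+ .$$
With $\eta=1/(4n)$, form the second difference
$$Z(t,x)=F(t+\eta,x)-2F(t,x)+F(t-\eta,x)=\sum_{\rho,u}\tau_{\rho,u}\big(\eta-|t-\rho+u^\top x|\big)_+ .$$
For $x\in[0,1]^{L-1}$, this vanishes unless $|t|\le L+1/4$, and $|Z|\le2\operatorname{osc}(\sigma)$. Its Fourier transform in $t$ is
$$\frac{4\sin^2(\omega\eta/2)}{\omega^2}\sum_ue^{\mathrm i\omega u^\top x}\sum_\rho\tau_{\rho,u}e^{-\mathrm i\omega\rho}.$$

Restrict to $\omega\in[2\pi n,4\pi n]$. There the first factor is at least $1/(8\pi^2n^2)$. The functions $e^{\mathrm i\omega u^\top x}$ are orthogonal on the cube $[0,2\pi n/\omega]^{L-1}$, whose side lies in $[1/2,1]$. The functions $e^{-\mathrm i\omega\rho}$ are orthogonal on $[2\pi n,4\pi n]$. By Plancherel's theorem, integrating first in $x$ and then in $\omega$,
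$$4(2L+1)\operatorname{osc}(\sigma)^2\ge\int_{[0,1]^{L-1}}\int_{\mathbb R}Z^2\,dt\,dx\ge c_Ln^{-3}\|\tau\|_2^2 .$$
Since $\|\sigma\|_1\le2\sqrt S\|\tau\|_2$ and $n=S^{1/L}$, the result follows. ∎

### A.3 Proof of Theorem 3

We first compare the decoder with an arbitrary reference model.

**Lemma A.4.** *Suppose that $\|\hat V^\lambda-V^\lambda\|_\infty\le1/(4\kappa)$ for all subproblems and all $\lambda\in\Lambda$. Suppose also that each pair $z$ has a probability vector $\mu_z$ for which $(r(z),\mu_z)$ has objective at most $\eta$ in (1). Let $Q^\circ$ be the optimal action-value function of the WCMDP assembled from these rewards and vectors. Then*
$$\|\hat Q^*-Q^\circ\|_\infty\le16\kappa N^2H^2\eta .$$

*Proof.* Put $\sigma=\hat P_z-\mu_z$. Both candidates have objective at most $\eta$, so
$$|\hat r(z)-r(z)+\gamma\sigma^\top\hat V^\lambda|\le2\eta\qquad(\lambda\in\Lambda).$$
It follows that $\operatorname{osc}(\sigma)\le4\eta/\gamma+\|\sigma\|_1/(2\kappa)$. By the definition of $\kappa$, this gives $\gamma\|\sigma\|_1\le8\kappa\eta$. Taking $\lambda=0$, and using $0\le V^0\le H$ and $\sigma^\top\mathbf 1=0$, we get
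$$|\hat r(z)-r(z)|\le2\eta+8\kappa\eta\Big(\frac H2+\frac1{4\kappa}\Big)\le8\kappa H\eta .$$

Marginalizing and averaging do not increase $\ell_1$ distances, and these distances are subadditive over products. The joint transition laws of the two WCMDPs therefore differ by at most $8(N+1)\kappa\eta/\gamma\le16N\kappa\eta/\gamma$. Both WCMDPs have the same feasible actions and have values in $[0,NH]$. By the contraction property of the Bellman operator,
$$\|\hat Q^*-Q^\circ\|_\infty\le H\Big(8N\kappa H\eta+16N\kappa\eta\cdot\frac{NH}2\Big)\le16\kappa N^2H^2\eta .\qquad∎$$

**Part (i).** The true pair $(r(z),P_z)$ has objective at most $2\varepsilon$, and the true pairs assemble to the true WCMDP. If $\varepsilon\le1/(4\kappa)$, apply Lemma A.4. Otherwise the claimed bound exceeds $NH$ and holds trivially.

**Part (ii).** Write $S=2n+3$. Take two identical subproblems, no exogenous state, and the constraint $a_1+a_2\le1$.

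*The first instance.* The states are $\mathsf{start}$, $\mathsf{prize}$, $\mathsf{end}$, $u_1,\dots,u_n$ and $v_1,\dots,v_n$. Under both actions,
$$u_j\to\mathsf{prize}\to\mathsf{end}\to\mathsf{end},\qquad v_j\to v_j .$$
From $\mathsf{start}$, action $0$ leads to $u_1$ or $\mathsf{end}$ with equal probability. Action $1$ leads to a uniformly random $u_j$.

The nominal rewards are $1$ at $(\mathsf{prize},1)$, $1/2$ for both actions at $\mathsf{start}$, and $0$ elsewhere. Let $\zeta=10^{-3}$. The actual rewards are independent and uniform, with ranges
$$r(u_j,0),\,r(v_j,0)\in[6\zeta,7\zeta],\qquad r(u_j,1)\in[2\zeta,4\zeta],\qquad r(v_j,1)\in[0,6\zeta].$$
Each remaining reward is uniform on a subinterval of $[0,1]$ of length $\zeta$ that contains its nominal value.

Put $\theta_s=r(s,1)-r(s,0)$ and $y_s(\lambda)=r(s,0)+(\theta_s-\lambda)_+$. Since $\gamma=1/2$,
$$V^\lambda(u_j)=y_{u_j}(\lambda)+\tfrac12V^\lambda(\mathsf{prize}),\qquad V^\lambda(v_j)=2y_{v_j}(\lambda). \tag{7}$$

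*Interpolation.* The $\theta_{v_j}$ are nonpositive and have density $1/(6\zeta)$ on $[-6\zeta,-\zeta]$. The $\theta_{u_j}$ lie in $[-5\zeta,-2\zeta]$ and have density at most $1/(2\zeta)$. Divide $[-6\zeta,-\zeta]$ into $\lfloor n/(3\log n)\rfloor$ equal bins.

By Chernoff and union bounds, with probability tending to one every bin contains some $\theta_{v_j}$ and only $O(\log n)$ of the $\theta_{u_j}$. Each $\theta_{u_j}$ then lies in a gap between consecutive values $\theta_{v_k}$. Every such gap has length $O(\log n/n)$ and contains $O(\log n)$ of the $\theta_{u_j}$.

Split the mass $1/n$ at each $\theta_{u_j}$ between the endpoints of its gap, preserving its mean. Let $\alpha_k$ be the total mass received by $\theta_{v_k}$. The function $\theta\mapsto(\theta-\lambda)_+$ is affine on every gap whose interior does not contain $\lambda$, so at most one gap contributes an error. Therefore
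$$\frac1n\sum_jy_{u_j}(\lambda)-\sum_k\alpha_ky_{v_k}(\lambda)=c+e(\lambda),\qquad\sup_\lambda|e(\lambda)|=O\Big(\frac{\log^2n}{n^2}\Big).$$
Here $c=\frac1n\sum_jr(u_j,0)-\sum_k\alpha_kr(v_k,0)$ satisfies $|c|\le\zeta$, and $e(\lambda)=0$ for $\lambda\ge0$.

*The second instance.* Change only the pair $(\mathsf{start},1)$. Increase its reward by $c/2$, and let it lead to $\mathsf{prize}$ with probability $1/2$ and to $v_k$ with probability $\alpha_k/2$. No transition enters $\mathsf{start}$, so only this entry of each table changes. By (7), it changes by $-e(\lambda)/2$. This proves both claims about the tables.

*The optimal action.* Start at $(\mathsf{start},u_1)$ with nominal rewards. The second subproblem offers a prize at time $1$, and only one prize can be collected per period. An additional prize is collected, at time $2$, exactly when the first subproblem moves to some $u_j$. If this move has probability $p$, the action value is $1+p/4$.

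Actions $(0,0)$ and $(0,1)$ thus have value $9/8$ in both instances. Action $(1,0)$ has value $5/4$ in the first instance and $1$ in the second. All actual rewards are within $7\zeta$ of nominal, so each action value moves by at most $7\zeta NH=28\zeta$. The gaps remain at least $1/8-56\zeta>1/16$. ∎

### A.4 Proof of Theorem 4

We show that the empirical frequencies nearly solve (1). Fix a subproblem and a multiplier, and omit $\lambda$ from the iterates. All iterates, and $Q^\lambda$, are bounded by $U$ in absolute value.

**Accuracy of the iterates.** We use the usual comparison with an accumulated noise process; see, for example, [22]. Put
$$\xi_t(z)=\gamma\big[V_t(s_t'(z))-P_z^\top V_t\big],\qquad Y_0=0,\qquad Y_{t+1}=(1-\beta)Y_t+\beta\xi_t .$$
The $\xi_t(z)$ are martingale differences bounded by $2U$, and their squared weights in $Y_t(z)$ sum to at most $\beta$. By Azuma's inequality, $|Y_t(z)|\le y:=2U\sqrt{2\beta\iota}$ except with probability $2e^{-\iota}$. Assume this bound for all $z$ and all $t\le T_0+T$.

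Let $X_t=Q_t-Q^\lambda-Y_t$. By (2) and contraction,
$$\|X_{t+1}\|_\infty\le(1-\beta/H)\|X_t\|_\infty+\beta\gamma y.$$
Hence, for $T_0\le t\le T_0+T$,
$$\|Q_t-Q^\lambda\|_\infty\le U/T+Hy\le\varepsilon:=4HU\sqrt\iota\,T^{-1/4}. \tag{8}$$
The hypothesis on $T$ says that $\varepsilon\le1/(4\kappa)$.

**Residual of the empirical model.** All sums below run over $T_0\le t<T_0+T$. Put $e_t=V_t-V^\lambda$, and let $\bar e$ be its average. Summing (2) gives the exact identity
$$\begin{aligned}
&\hat Q^\lambda(z)+\lambda^\top\boldsymbol d(z)-r(z)-\gamma\tilde P_z^\top\hat V^\lambda\\
&\quad=\frac\gamma T\sum_t\big[e_t(s_t'(z))-P_z^\top e_t\big]-\gamma(\tilde P_z-P_z)^\top\bar e-\frac{Q_{T_0+T}(z)-Q_{T_0}(z)}{\beta T}.
\end{aligned}$$
The first-order sampling error $(\tilde P_z-P_z)^\top V^\lambda$ has canceled. We bound the three remaining terms.

For the first, multiply each summand by the predictable indicator $\mathbb 1\{\|e_t\|_\infty\le\varepsilon\}$. This changes nothing when (8) holds. Azuma's inequality then bounds the term by $2\varepsilon\sqrt{2\iota/T}$, except with probability $2e^{-\iota}$.

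For the second, apply Hoeffding's inequality to each of the $2^S$ subsets of states. This gives $\|\tilde P_z-P_z\|_1\le\sqrt{2(S+\iota)/T}$, except with probability $e^{-\iota}$. The term is then at most $\varepsilon\sqrt{2(S+\iota)/T}$.

The third term is at most $2\varepsilon/\sqrt T$, by (8).

Over all subproblems, multipliers, pairs and times, the failure probabilities sum to at most $5N|\Lambda|SA(T_0+T)e^{-\iota}=\delta$. Outside these events, every $(r(z),\tilde P_z)$ has objective in (1) at most
$$\eta=7\varepsilon\sqrt{S\iota/T}=28HU\iota\sqrt S\,T^{-3/4}.$$
Lemma A.4 with $\mu_z=\tilde P_z$ completes the proof. ∎

## Appendix B: Limitations and Future Work

The bounds are sharp in $S$ up to logarithms. We have not optimized their dependence on $A$, $H$, $N$ or $\phi$. For $L\ge2$, Theorem 2 identifies the best possible exponent, but we have not proved that every kernel attains it under random rewards and consumptions. That is the main open question.

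Theorem 4 assumes synchronous sampling, while Theorem 3(i) applies to tables from any training method. When raw transitions can be counted, counting is the simpler way to obtain a model. The decoder is meant for subagents that have already been trained, and we have not tested it numerically.
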